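# How many distances does a high-dimensional independence test need in rare events?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based independence tests for rare events can be made cheaper by keeping the $n_1$ cases and only $s$ controls per case. We determine how far this strategy can be improved when cost is the number of pairwise distances evaluated. Suppose that controls far outnumber cases, and that a test sees the features only through at most $bn_1^2/2$ adaptively chosen distances. Suppose also that the dimension is of larger order than $\min(n,n_1^2)$, where $n$ is the total sample size. Over local alternatives satisfying the usual condition for a normal limit, the best efficiency that can be guaranteed relative to the full-sample test is exactly $b/16$ for $b\le4$ and $(b-1)/(b+8)$ for $b\ge4$. Efficiency $1-\epsilon$ therefore costs $b\sim9/\epsilon$, whereas the boosted test of Huang, Wang and Zhu (2025) pays $b\sim4/\epsilon^2$. A nonadaptive statistic attains the bound. We also treat arbitrary class ratios, subquadratic budgets and several rare classes of equal size, and we show that the bound fails for the Euclidean distance in dimension $o(n_1)$.

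## 1. INTRODUCTION

In fraud detection and in the study of rare diseases, a sample of size $n$ consists of a few *cases* and many *controls*. We write $n_1$ and $n_0$ for their numbers. Whether a feature vector $X\in\mathbb R^p$ depends on the class label is often tested with a statistic built from pairwise distances, such as the distance covariance (Székely et al., 2007) or the projection covariance (Zhu et al., 2017).

Huang, Wang and Zhu (2025), hereafter HWZ, showed that after rescaling such a statistic converges at a rate set by $n_1$ alone. They call the full-sample procedure the rescaled independence test (RIT). They also proposed a boosted independence test (BIT), which applies the statistic to the cases and about $sn_1$ random controls. They choose $s$ by weighing variance against computation, and they leave other sampling schemes as an open direction.

A toy calculation shows that there is room for improvement. Measure cost in units of $n_1^2/2$ distances, and null variance in units of the variance of the RIT when $n_0/n_1\to\infty$.

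Scenario 1. (Pooled controls) The BIT with $s=20$ has cost $1+40+400=441$ and variance $1+2/20+1/400=1.1025$. Pairs of controls account for 91% of the cost and 0.2% of the variance.

Scenario 2. (Blocked controls) Take 30 disjoint blocks of $n_1$ controls, compare the cases with each block, and average the 30 statistics. The cost is $1+60+30=91$ and the variance is $1+2/30+1/30=1.1$.

The second statistic is as accurate as the first at about one fifth of the cost. One may hope for much larger savings, since a test could search for informative controls, infer unseen distances from observed ones, or combine distances nonlinearly. The question is where the savings end.

Earlier work mainly analyses particular procedures. Regular designs reduce the variance of incomplete U-statistics (Blom, 1976; Kong and Zheng, 2021; Miglioli and Awan, 2025). Ramdas et al. (2015) computed the high-dimensional power of block statistics as a function of their cost, and Schrab et al. (2022) obtained separation rates for incomplete kernel tests. Wei et al. (2025) studied the complete kernel statistic with unequal samples. Averaging over balanced subsamples, as in Scenario 2, is a familiar device for imbalanced data (Liu et al., 2009; Chen et al., 2013). Several subquadratic tests retain optimal separation rates under suitable assumptions on the kernel and the distributions (Domingo-Enrich et al., 2023; Chatalic et al., 2025; Choi et al., 2026). To our knowledge, the best power of an arbitrary test with a given number of evaluations has not been determined, even for balanced data.

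This work determines that power, with its exact constant, in a local minimax sense. The attaining test is elementary, and the main contribution is the lower bound. It applies to every randomized adaptive test that reads at most $B$ distances and has no other access to the features, provided that $B/n_1\to\infty$ and $p/\min(n,B)\to\infty$. In this setting Scenario 2 cannot be improved, and the BIT is suboptimal for every $s>1$.

If distances were independent, the result would be an instance of the optimality of Neyman allocation among adaptive designs (see Armstrong, 2022). However, the Gram matrix of $n$ isotropic points is close to a matrix with independent entries only when $p\gg n^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Brennan et al. (2021) refine this threshold for a set of entries fixed in advance. We avoid such an approximation by perturbing only the entries that the test reads, which requires only $p\gg n$.

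Section 2 states the results, Section 3 evaluates the formulas at the sampling ratios used by HWZ, and Section 4 concludes. Proofs are in the appendices.

## 2. INDEPENDENCE TESTS UNDER A BUDGET

### *2.1. Notations and Background*

We condition on the labels. The controls $X_i^{(0)}$ and the cases $X_i^{(1)}$ are then independent samples from laws $F_0$ and $F_1$, and independence means $F_0=F_1$. All quantities may depend on $n_1$, and limits are taken as $n_1\to\infty$. Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

By a *distance* we mean a function of negative type,
$$A(x,y)=\tfrac12\|\varphi(x)-\varphi(y)\|^2,$$
where $\varphi$ is a measurable map into a separable Hilbert space (Sejdinovic et al., 2013). Examples are the Euclidean distance, the angle that HWZ use for the projection covariance, and one minus a Gaussian kernel.

Assume $\mathrm E\|\varphi(X^{(k)})\|^4<\infty$. Let $u_k$ and $\Sigma_k$ be the mean and the covariance operator of $\varphi(X^{(k)})$, and put $Z_i^{(k)}=\varphi(X_i^{(k)})-u_k$. The noise level is $\sigma^2=\operatorname{tr}(\Sigma_0^2)$, assumed positive. The signal is the energy distance
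$$\mathcal E=\|u_1-u_0\|^2=2\,\mathrm EA(X_1^{(0)},X_1^{(1)})-\mathrm EA(X_1^{(0)},X_2^{(0)})-\mathrm EA(X_1^{(1)},X_2^{(1)}).\tag{2.1}$$
We call a sequence $(F_0,F_1)$ *regular* if it satisfies the following conditions.

(C1) For each class $k$, $\ \operatorname{tr}(\Sigma_k^4)+n_1^{-1}\mathrm E\langle Z_1^{(k)},Z_2^{(k)}\rangle^4=o(\sigma^4)$.

(C2) $\operatorname{tr}\{(\Sigma_1-\Sigma_0)^2\}=o(\sigma^2)$.

Under the null hypothesis (C2) is automatic, and (C1) is the condition of Hall (1984) that HWZ assume in their Theorems 2 and 4.

A *test with budget $B$* knows the labels and may use an independent random seed. At each step it names a pair $\{i,j\}$ and receives $A(X_i,X_j)$. The pair may be any measurable function of the seed and the earlier answers. After at most $B$ steps the test accepts or rejects. All other computation is free. We assume throughout that
$$n_0>n_1,\qquad B/n_1\to\infty,\qquad B\le\tbinom n2 .\tag{2.2}$$

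### *2.2. A Sparse Independence Test*

A *design* is a graph on the cases and $m$ of the controls. It is *equitable* if the number of neighbours that an observation has in each class depends only on its own class. Let $L_{11}$, $L_{01}$ and $L_{00}$ be the numbers of case–case, case–control and control–control edges, all assumed positive. Let $\bar A_{kl}$ be the average distance over the edges of each type, and define
$$T=2\bar A_{01}-\bar A_{00}-\bar A_{11},\qquad v_L=\frac1{L_{11}}+\frac4{L_{01}}+\frac1{L_{00}}.\tag{2.3}$$
Up to a normalizing factor, the RIT and the BIT are the statistics $T$ of complete graphs. By Lemma 1 in Appendix A, every equitable design has null variance exactly $\sigma^2v_L$.

We therefore minimize $v_L$ subject to the budget and to the number of available pairs of each type. The problem is strictly convex. Its Lagrange conditions show that the real-valued minimizer is the unique solution of
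$$N_{11}=\min\{N_{00},\tbinom{n_1}2\},\qquad N_{01}=\min\{2N_{00},\,n_0n_1\},\qquad N_{11}+N_{01}+N_{00}=B.\tag{2.4}$$
By (2.2), $B/4\le N_{00}\le\binom{n_0}2$. Write
$$v=\frac1{N_{11}}+\frac4{N_{01}}+\frac1{N_{00}}.\tag{2.5}$$

To realize this allocation, put $a=\lfloor N_{01}/n_1\rfloor$, keep $m=\max(n_1,a)$ controls, and use the following edges.

1. Join case $i$ to controls $i+1,\dots,i+a$ modulo $m$.
2. Join case $i$ to cases $i\pm1,\dots,i\pm a_1$ modulo $n_1$, where $a_1=\lfloor N_{11}/n_1\rfloor-1$.
3. Join control $j$ to controls $j\pm1,\dots,j\pm a_0$ modulo $m$, where $a_0=\lfloor\min\{N_{00},\binom m2\}/m\rfloor$.

To estimate $\sigma^2$, take $\lfloor n_1/4\rfloor$ disjoint quadruples of controls and let $\hat\sigma^2$ be the average over them of
$$\tfrac14\{A(X_1,X_3)-A(X_1,X_4)-A(X_2,X_3)+A(X_2,X_4)\}^2 .$$
The *sparse test* rejects when $T>z_\alpha\hat\sigma v_L^{1/2}$.

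**Theorem 1.** (The power of the sparse test) *Assume (2.2). The sparse test has budget $B$. Along every regular sequence with $\mathcal E/(\sigma v^{1/2})\to\tau\in[0,\infty)$, its rejection probability tends to $\Phi(\tau-z_\alpha)$.*

The proof is in Appendix C.1. The case $\tau=0$ shows that the test has asymptotic size $\alpha$.

### *2.3. A Lower Bound for Adaptive Tests*

For the converse we need a mild condition on the distance.

(C3) For unit vectors $x,y\in\mathbb R^p$, $A(x,y)=\psi(x^\top y)$. Here $\psi$ is a fixed bounded function on $[-1,1]$ that is twice continuously differentiable near $0$, with $\psi'(0)<0$.

The Euclidean distance has $\psi(t)=(2-2t)^{1/2}$. The angle of HWZ, with a fixed tuning constant $c>0$, has $\psi(t)=\arccos\{(c+t)/(c+1)\}$. A Gaussian kernel of fixed bandwidth also qualifies.

**Theorem 2.** (The limit on the power of any test) *Assume (2.2), (C3) and $p/\min(n,B)\to\infty$. For every $\tau>0$ there are a regular null sequence and a regular alternative sequence with $\mathcal E/(\sigma v^{1/2})\to\tau$ such that the following holds. Every sequence of tests $\phi$ with budget $B$ and $\limsup\mathrm E_{\mathrm H_0}\phi\le\alpha$ satisfies*
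$$\limsup\mathrm E_{\mathrm H_1}\phi\le\Phi(\tau-z_\alpha).$$

The two sequences are constructed in Appendix B, and the proof is in Appendix C.2. They do not depend on the test, so the bound holds even for a test that is told both hypotheses. Together, the two theorems show that the sparse test is asymptotically minimax.

For $B\le2n_1(n_1-1)$ we have $v=16/B$, and the sparse test is an ordinary incomplete statistic on $n_1$ cases and $n_1$ controls. Theorem 2 thus also settles the subquadratic range in this model. There, neither adaptivity nor further controls improve even the constant.

### *2.4. Local Power Analysis*

We now take a budget proportional to $n_1^2$. Suppose that
$$2B/n_1^2\to b\in(0,\infty),\qquad n_0/n_1\to r\in[1,\infty],\qquad n_1\mathcal E/(\sqrt2\,\sigma)\to\lambda\in(0,\infty).\tag{2.6}$$
For rare events, that is $r=\infty$, the RIT has limiting power $\Phi(\lambda-z_\alpha)$. We say that a test has *efficiency* $e$ if its limiting power is $\Phi(\lambda e^{1/2}-z_\alpha)$.

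**Corollary 1.** (The optimal efficiency) *Under the assumptions of Theorem 2, consider tests with budget $B$ whose asymptotic size is at most $\alpha$ along regular null sequences. The largest efficiency that they can guarantee over the regular sequences satisfying (2.6) is*
$$e(b,r)=\begin{cases}b/16,&0<b\le4,\\[2pt] (b-1)/(b+8),&4\le b\le1+3r,\\[2pt] \{1+2/r+1/(b-1-2r)\}^{-1},&1+3r\le b\le(1+r)^2.\end{cases}$$

To verify this, solve (2.4) in units of $n_1^2/2$. In the three ranges, $(N_{11},N_{01},N_{00})$ tends to
$$\left(\tfrac b4,\tfrac b2,\tfrac b4\right),\qquad\left(1,\tfrac{2(b-1)}3,\tfrac{b-1}3\right),\qquad(1,\,2r,\,b-1-2r).$$
Hence $2/(n_1^2v)\to e(b,r)$, and Theorems 1 and 2 apply with $\tau=\lambda e(b,r)^{1/2}$.

**Remark: (Consequences for the choice of $s$)** Let $r=\infty$.

(1) (Cost) By Lemma 1, applied conditionally on the sampled indices, the BIT has cost $b=(1+s)^2$ and efficiency $s^2/(1+s)^2$. The least cost of that efficiency is $1+9s^2/(2s+1)$. The BIT overspends by $2s(s-1)^2/(2s+1)$, which is positive for every $s>1$.

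(2) (An optimal statistic) Averaging over $s$ disjoint blocks of controls, as in Scenario 2, gives an equitable design with cost $1+3s$ and efficiency $s/(s+3)$. This equals $e(1+3s,\infty)$, so the block average is optimal for every integer $s\ge1$.

(3) (Useful controls) At a fixed cost $b>4$, the efficiency $e(b,r)$ increases strictly with $r$ up to $r=(b-1)/3$ and is constant afterwards. At the cost of a BIT with $s$ controls per case, more observations keep bringing more information until there are $s(s+2)/3$ controls per case.

### *2.5. Discussion of the Dimension*

Some assumption on the dimension is needed in Theorem 2.

**Proposition 1.** (Failure in low dimension) *Let $A$ be the Euclidean distance, $p=o(n_1)$ and $n_0/n_1\to r\in[1,\infty]$. There is a test with budget $o(n_1^2)$ that has the same limiting rejection probability as the RIT along every regular sequence for which $n_1\mathcal E/\sigma$ has a finite limit.*

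The proof, by classical trilateration, is in Appendix C.3. When $n_0=O(n_1)$, Theorem 2 requires only $p/n_1\to\infty$, so the change of behaviour occurs at dimension of order $n_1$. When $n_0/n_1\to\infty$, the dimensions between $n_1$ and $\min(n,n_1^2)$ remain open.

### *2.6. Multiple Rare Event Classes*

Suppose there are $K$ rare classes with laws $F_1,\dots,F_K$, each of size $n_1$, so that $n=n_0+Kn_1$. The signal is now $\mathcal E=K^{-1}\sum_{k=1}^K\|u_k-u_0\|^2$. A sequence is regular if every pair $(F_0,F_k)$ is regular. A test may also read distances between different rare classes.

**Theorem 3.** (The optimal efficiency with $K$ rare classes) *Fix $K$, and suppose that $n_0/n_1\to\infty$ and $2B/(Kn_1^2)\to b\in(0,\infty)$.*

*(1) Some test with budget $B$ has limiting rejection probability $\Phi\{\lambda e(b,\infty)^{1/2}-z_\alpha\}$ along every regular sequence with $(K/2)^{1/2}n_1\mathcal E/\sigma\to\lambda\in[0,\infty)$.*

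*(2) If (C3) holds and $p/\min(n,B)\to\infty$, then for each $\lambda>0$ this power cannot be exceeded, in the sense of Theorem 2.*

The proof is in Appendix C.4. The direct extension of the BIT compares every rare class with the same $sn_1$ controls. It uses the three types of pairs in the proportions $K:2Ks:s^2$. It is therefore optimal exactly when $s=K$, that is, when the retained controls are as numerous as all rare events together.

## 3. NUMERICAL ILLUSTRATION

HWZ analyse the p53 data, with 143 cases and 16,449 controls, using $s=5$, $20$ and $50$. Table 1 evaluates the limiting formulas at these ratios. It involves no simulation.

Table 1: The BIT and the sparse test at equal efficiency. Costs are in units of $n_1^2/2$ distances.

| $s$ | Efficiency | Cost of BIT | Cost of sparse test | Controls per case in sparse test |
|---|---|---|---|---|
| 5 | 0.694 | 36 | 21.5 | 6.8 |
| 20 | 0.907 | 441 | 88.8 | 29.3 |
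| 50 | 0.961 | 2601 | 223.8 | 74.3 |

The data contain 115 controls per case, so all three designs are feasible. The null variance formula behind the table holds in every dimension. The normal approximation and the optimality of the costs require the conditions of Section 2, which we do not claim for this data set.

## 4. CONCLUDING REMARKS

We have found the minimax local power of independence tests that read a limited number of distances, for regular sequences in dimension $p\gg\min(n,B)$. For rare events, the cost of efficiency $1-\epsilon$ can be reduced from about $2n_1^2/\epsilon^2$ distances to about $4.5\,n_1^2/\epsilon$, and no further. This is a worst-case statement about distance evaluations. It does not bound the running time of methods that work directly on the coordinates, such as random features.

Two questions remain. The first is whether Theorem 2 holds for all $p\gg n_1$ when controls are unlimited. The second is the optimal efficiency when $p/n_1$ has a finite positive limit, where unread distances can be partly predicted from those already read.

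## Appendix A. Useful Lemmas

We state the first lemma for a fixed number $K$ of rare classes of size $n_1$. The binary problem is $K=1$. For general $K$, an equitable design has no edges between different rare classes. All rare observations have a common number of neighbours in their own class, and a common number among the controls. All controls have a common number of neighbours among the controls, and one common number in every rare class. In (2.3), the edges of each type are pooled over the rare classes.

**Lemma 1.** *For an equitable design, $\mathrm ET=\mathcal E$, and $\operatorname{Var}(T)=\sigma^2v_L$ under the null hypothesis. If $m\ge n_1/2$, then along every regular sequence with $\mathcal E/(\sigma v_L^{1/2})\to\tau<\infty$,*
$$T/(\hat\sigma v_L^{1/2})\xrightarrow{d}N(\tau,1).$$

*Proof.* Step 1. (Decomposition) Let $W_{ij}$ equal $1/L_{11}$, $-2/L_{01}$ and $1/L_{00}$ on the three types of edges, and zero elsewhere. Then $T=-\sum_{i<j}W_{ij}A(X_i,X_j)$ and $\sum_{i<j}W_{ij}^2=v_L$.

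The weights at a rare observation sum to $2/(Kn_1)$ over its own class and to $-2/(Kn_1)$ over the controls. The weights at a control sum to $2/m$ over the controls and to $-2/(Km)$ over each rare class. Every row of $W$ thus sums to zero, so $T=\sum_{i<j}W_{ij}\langle\varphi(X_i),\varphi(X_j)\rangle$. Translate $\varphi$ so that $u_0=0$, and put $\bar u=K^{-1}\sum_{k\ge1}u_k$. Then
$$T=\mathcal E+\frac2{Kn_1}\sum_{k=1}^K\sum_{i=1}^{n_1}\langle Z_i^{(k)},u_k\rangle-\frac2m\sum_{i=1}^m\langle Z_i^{(0)},\bar u\rangle+\sum_{i<j}Q_{ij},$$
where $Q_{ij}=W_{ij}\langle Z_i,Z_j\rangle$. Each $Q_{ij}$ has conditional mean zero given either argument, so these terms are uncorrelated. This proves the first two claims.

Step 2. (Linear terms) By (C1), $\|\Sigma_k\|_{\rm op}\le\{\operatorname{tr}(\Sigma_k^4)\}^{1/4}=o(\sigma)$. The two linear terms therefore have variance $o(\sigma\mathcal E/n_1)$. Since $\mathcal E=O(\sigma v_L^{1/2})$ and $v_L\ge1/(Kn_1^2)$, this is $o(\sigma^2v_L)$.

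Step 3. (Quadratic term) By (C2), $\operatorname{tr}(\Sigma_k\Sigma_l)\sim\sigma^2$ for all $k,l$, so $V=\operatorname{Var}(\sum Q_{ij})\sim\sigma^2v_L$. Proposition 3.2 of de Jong (1987) states that such a sum of degenerate terms, divided by $V^{1/2}$, is asymptotically standard normal if
$$\sum\mathrm EQ_{ij}^4,\qquad\sum\mathrm EQ_{ij}^2Q_{ik}^2,\qquad\sum\mathrm EQ_{ij}Q_{jk}Q_{kl}Q_{li}$$
are all $o(V^2)$. The sums run over distinct indices.

We have $\mathrm E\langle Z_i,Z_j\rangle^4=\langle\mathrm EZ_i^{\otimes4},\mathrm EZ_j^{\otimes4}\rangle$. By the Cauchy–Schwarz inequality and (C1), this is $o(n_1\sigma^4)$ whatever the classes of $i$ and $j$. The sum $\sum_jW_{ij}^2$ is constant within a class, and so is at most $4v_L/n_1$. The first two sums are thus bounded by
$$o(n_1\sigma^4)\sum_i\Big(\sum_jW_{ij}^2\Big)^2=o(\sigma^4v_L^2).$$

In the third sum, the expected product of the four inner products is the trace of a product of four covariance operators. By Hölder's inequality its modulus is at most $\max_k\operatorname{tr}(\Sigma_k^4)=o(\sigma^4)$. Also $\sum|W_{ij}W_{jk}W_{kl}W_{li}|\le(\sum_{i,j}W_{ij}^2)^2=4v_L^2$. Hence the third sum is $o(V^2)$.

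Step 4. (Variance estimate) Each term of $\hat\sigma^2$ equals $\langle Z_1-Z_2,Z_3-Z_4\rangle^2/4$. It has mean $\sigma^2$ and second moment at most $16\,\mathrm E\langle Z_1,Z_3\rangle^4=o(n_1\sigma^4)$. Chebyshev's inequality gives $\hat\sigma/\sigma\to1$ in probability. ∎

The next lemma is the core of the lower bound.

**Lemma 2.** *Let $U_1,\dots,U_N$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $N/d\to0$, and put $R_{ij}=U_i^\top U_j$. Let $\nu_1,\dots,\nu_N$ be deterministic vectors with $d\sum_i\|\nu_i\|^4=O(1)$, and put $\delta_{ij}=\nu_i^\top\nu_j$. Consider the hypotheses*
$$\mathrm H_0:\ G_{ij}=R_{ij},\qquad\mathrm H_1:\ G_{ij}=\delta_{ij}+\{(1-\|\nu_i\|^2)(1-\|\nu_j\|^2)\}^{1/2}R_{ij}\qquad(i<j).$$
*Let $\phi$ be a randomized test that reads entries of $G$ adaptively. Suppose that, whatever real numbers it receives, the set $M$ of pairs it reads satisfies $d\sum_{ij\in M}\delta_{ij}^2\le\tau^2$ for a fixed $\tau>0$. If $\limsup\mathrm E_{\mathrm H_0}\phi\le\alpha$, then $\limsup\mathrm E_{\mathrm H_1}\phi\le\Phi(\tau-z_\alpha)$.*

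*Proof.* We identify a symmetric matrix with unit diagonal with its entries above the diagonal. We use two classical facts.

First, $R$ has Lebesgue density $f(y)\propto(\det y)^{(d-N-1)/2}$ on the positive definite matrices (Muirhead, 1982, Section 5.1).

Second, $\|R-I\|_{\rm op}=O_p\{(N/d)^{1/2}\}$. This holds for the Gram matrix of $N$ independent $N(0,I_d/d)$ vectors (Davidson and Szarek, 2001, Theorem II.13). It therefore holds for the diagonal of that matrix, and normalizing by the diagonal gives $R$.

Put $\eta=(N/d)^{1/4}$ and $\mathcal G=\{y:\|y-I\|_{\rm op}\le\eta\}$. Then $\eta\to0$, $d^{-1/2}=o(\eta)$ and $\mathrm P(\|R-I\|_{\rm op}\le\eta/2)\to1$.

Let $\kappa_i=-\frac12\log(1-\|\nu_i\|^2)$ and $\kappa_{ij}=\kappa_i+\kappa_j$. The assumption on the $\nu_i$ gives $\sum_i\kappa_i^2=O(1/d)$, and in particular $\max\kappa_{ij}=O(d^{-1/2})$. For every symmetric matrix $H$,
$$\sum_{i<j}\kappa_{ij}^2H_{ij}^2\le2\sum_i\kappa_i^2\sum_{j\ne i}H_{ij}^2\le\frac Cd\|H-I\|_{\rm op}^2.\tag{A.1}$$

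In Steps 1 and 2 we fix the seed of the test and let $t$ range over a bounded interval containing $0$. All bounds are uniform in the seed and in $t$.

Step 1. (Perturbing only the entries that are read) Let $M(y)$ be the set of pairs read on input $y$. Define $G^t$ by
$$G^t_{ij}=t\delta_{ij}+\exp(-t\kappa_{ij})R_{ij}.$$
Then $G^0$ and $G^1$ follow $\mathrm H_0$ and $\mathrm H_1$. For a fixed set $M$, let $G^{t,M}$ agree with $G^t$ on $M$ and with $R$ elsewhere. Put $\widetilde G^t=G^{t,M(G^t)}$.

If the test reads exactly $M$ on one input, it runs identically on every input with the same entries on $M$. It follows that the test runs identically on $G^t$ and $\widetilde G^t$. It also follows that the events $\{M(G^t)=M\}$ and $\{M(G^{t,M})=M\}$ coincide. For every Borel set $D$, therefore,
$$\mathrm P(\widetilde G^t\in D)=\sum_M\mathrm P\{G^{t,M}\in D,\ M(G^{t,M})=M\}.$$

Each $G^{t,M}$ is an entrywise affine image of $R$. Hence $\widetilde G^t$ has density
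$$q_t(y)=f(H_t)\exp\Big(t\sum_{ij\in M(y)}\kappa_{ij}\Big),\tag{A.2}$$
where $H_t=H_t(y)$ has entries $\exp(t\kappa_{ij})(y_{ij}-t\delta_{ij})$ on $M(y)$ and $y_{ij}$ elsewhere. In this formula the set $M(y)$ does not depend on $t$, so we may differentiate in $t$ however irregular the test is.

On the event $\|R-I\|_{\rm op}\le\eta/2$, (A.1) and the assumption on $M$ give $\|\widetilde G^t-R\|_F=O(d^{-1/2})=o(\eta)$. Consequently
$$\int_{\mathcal G}q_t\to1.\tag{A.3}$$

Step 2. (Quadratic expansion) Fix $y\in\mathcal G$. Write $M=M(y)$ and $J(y)=d\sum_{M}\delta_{ij}^2\le\tau^2$. Let dots denote derivatives in $t$. The matrices $\dot H$ and $\ddot H$ vanish on the diagonal and outside $M$. On $M$,
$$|\dot H_{ij}+\delta_{ij}|\le C\kappa_{ij}(|y_{ij}|+|\delta_{ij}|),\qquad|\ddot H_{ij}|\le C\kappa_{ij}(\kappa_{ij}|y_{ij}|+|\delta_{ij}|).$$

By (A.1), $\sum_M(\dot H_{ij}+\delta_{ij})^2=O(\eta^2/d)$. Hence $d\sum_M\dot H_{ij}^2=J+O(\eta)$. Integrating in $t$ gives $\|H_t-y\|_F=O(d^{-1/2})$. Thus $H_t$ is positive definite and $\|H_t^{-1}-I\|_{\rm op}=O(\eta)$.

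Let $\ell_t=\log\{q_t(y)/f(y)\}$. By (A.2),
$$\ddot\ell_t=\frac{d-N-1}2\Big\{\operatorname{tr}(H_t^{-1}\ddot H)-\|H_t^{-1/2}\dot HH_t^{-1/2}\|_F^2\Big\}.$$
The squared norm equals $2\{1+O(\eta)\}\sum_M\dot H_{ij}^2$. For the trace, the Cauchy–Schwarz inequality and (A.1) give
$$|\operatorname{tr}(H_t^{-1}\ddot H)|\le C\Big\{\sum_M\kappa_{ij}^2(H_t^{-1})_{ij}^2\Big\}^{1/2}\Big\{\sum_M(\kappa_{ij}^2y_{ij}^2+\delta_{ij}^2)\Big\}^{1/2}=O(\eta/d).$$
So $\ddot\ell_t=-J+O(\eta)$. With $S(y)=\dot\ell_0$, we obtain, uniformly on $\mathcal G$,
$$q_t(y)=f(y)\exp\{tS(y)-t^2J(y)/2+O(\eta)\}.\tag{A.4}$$

Step 3. (Normality of the score) As in Le Cam's theory of locally quadratic families, normality now follows from the fact that densities integrate to one. Let $\zeta$ be a standard normal variable independent of $R$ and the seed. On $\{R\in\mathcal G\}$, put
$$\widetilde S=S(R)+\{\tau^2-J(R)\}^{1/2}\zeta .$$
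Integrating out $\zeta$ and using (A.3) and (A.4), we get, for every real $t$,
$$\mathrm E\big[\mathbf 1\{R\in\mathcal G\}\exp(t\widetilde S-t^2\tau^2/2)\big]\to1.\tag{A.5}$$
Since $\mathrm P(R\in\mathcal G)\to1$, convergence of moment generating functions yields $\widetilde S\xrightarrow{d}N(0,\tau^2)$.

Step 4. (Neyman–Pearson bound) Put $\Lambda=\mathbf 1\{R\in\mathcal G\}\exp(\widetilde S-\tau^2/2)$ and $c=\exp(\tau z_\alpha-\tau^2/2)$. By Step 1 and (A.4) at $t=1$,
$$\mathrm E_{\mathrm H_1}\phi=\mathrm E\{\phi(R)\Lambda\}+o(1)\le c\,\mathrm E_{\mathrm H_0}\phi+\mathrm E(\Lambda-c)_++o(1).$$
By (A.5) at $t=2$, $\Lambda$ is bounded in $L^2$. Therefore
$$\mathrm E(\Lambda-c)_+\to\mathrm E\{\exp(\tau\zeta-\tau^2/2)-c\}_+=\Phi(\tau-z_\alpha)-c\alpha,$$
and the lemma follows. ∎

## Appendix B. Detailed Discussion of the Least Favourable Example

We use the allocation (2.4) for Theorem 2, where $K=1$, and the allocation (C.2) below for Theorem 3. In both cases $v$ is given by (2.5).

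1. Construction. Put $d=p-K-1$ and $\rho=\tau(dv)^{-1/2}$. Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^{K+1}$, and define
$$\mu_0=-\Big(\frac\rho{N_{00}}\Big)^{1/2}\mathbf e_0,\qquad\mu_k=\frac{2(\rho N_{00})^{1/2}}{N_{01}}\,\mathbf e_0+\Big(\frac\rho{N_{11}}-\frac{4\rho N_{00}}{N_{01}^2}\Big)^{1/2}\mathbf e_k\quad(k\ge1).$$
The last root is real because $N_{01}^2\ge4N_{11}N_{00}$. If $N_{01}=2N_{00}$, this follows from $N_{11}\le N_{00}$. If $N_{01}=n_0n_1$, it follows from $n_0^2n_1^2\ge4\binom{n_1}2\binom{n_0}2$.

For $k\ge1$,
$$\|\mu_k\|^2=\frac\rho{N_{11}},\qquad\mu_0^\top\mu_k=-\frac{2\rho}{N_{01}},\qquad\|\mu_0\|^2=\frac\rho{N_{00}}.\tag{B.1}$$
Hence $\|\mu_k-\mu_0\|^2=\gamma$, where $\gamma=\rho v=\tau(v/d)^{1/2}$. All the products $|\mu_k^\top\mu_l|$ are at most $\gamma$, and $\gamma=o(d^{-1/2})$ because $v\to0$.

Let $U$ be uniform on the unit sphere of $\mathbb R^d$. Under the alternative, $F_k$ is the law of the unit vector
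$$\big((1-\|\mu_k\|^2)^{1/2}U,\ \mu_k\big)\in\mathbb R^p.$$
Under the null hypothesis, every class has the law of $(U,0)$.

2. Regularity. Put $\beta=-\psi'(0)$ and write $\psi(t)=\psi(0)-\beta t+\omega(t)$. By (C3), $|\omega(t)|\le Ct^2$ on $[-1,1]$, and $|\omega'(t)|\le C|t|$ on some interval $[-2t_0,2t_0]$.

Let $X\sim F_k$ and $X'\sim F_l$ be independent, with spherical parts $U$ and $U'$. Then $X^\top X'=R+D$, where $R=U^\top U'$, $|D|\le2\gamma$ and $\mathrm ED=\mu_k^\top\mu_l$. We use the standard facts
$$\mathrm ER^2=1/d,\qquad\mathrm ER^8=O(d^{-4}),\qquad\mathrm P(|R|>t_0)\le2\exp(-dt_0^2/2).$$

Write $A=A(X,X')$. In general $\langle Z,Z'\rangle=\mathrm E(A\mid X)+\mathrm E(A\mid X')-\mathrm EA-A$. Here both conditional means are constant, by rotation invariance. Hence
$$\langle Z,Z'\rangle=\mathrm EA-A=\beta R+\varepsilon,\qquad(\mathrm E\varepsilon^4)^{1/4}=O(\gamma+1/d)=o(d^{-1/2}).$$

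It follows that $\operatorname{tr}(\Sigma_k\Sigma_l)\sim\beta^2/d$ for all $k,l$. This gives (C2) and $\sigma^2\sim\beta^2/d$. It also follows that $\mathrm E\langle Z,Z'\rangle^4=O(\sigma^4)$. By Hölder's inequality,
$$\operatorname{tr}(\Sigma_k^4)=\beta^4\,\mathrm E(R_{12}R_{23}R_{34}R_{41})+o(d^{-2})=\beta^4d^{-3}+o(d^{-2}),$$
where $R_{ij}=U_i^\top U_j$. This gives (C1). The same argument with $D=0$ covers the null sequence.

3. Size of the signal. Splitting according to whether $|R|\le t_0$,
$$\mathrm E|\omega(R+D)-\omega(R)|=O\{\gamma d^{-1/2}+\exp(-dt_0^2/2)\}=o(\gamma).$$
The last step uses $v\ge1/(Kn_1^2)$ and $n_1=o(d)$, which give $\gamma\ge d^{-3/2}$ for large $n_1$. Thus
$$\mathrm EA(X,X')=\psi(0)+\mathrm E\omega(R)-\beta\mu_k^\top\mu_l+o(\gamma).$$
Substituting in (2.1) gives $\mathcal E\sim\beta\gamma$. Therefore $\mathcal E/(\sigma v^{1/2})\to\tau$.

## Appendix C. Proof of Theorems

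### *Appendix C.1. Proof of Theorem 1*

Step 1. (Design and budget) We have $n_1\le m\le n_0$. The case–control graph is complete if $a\ge n_1$. Otherwise it is $a$-regular on two sets of size $n_1$. Since $2a_1<n_1$ and $2a_0<m$, the other two graphs are simple and regular. The design is therefore equitable, with
$$L_{11}=n_1a_1\le N_{11}-n_1,\qquad L_{01}=n_1a\le N_{01},\qquad L_{00}=ma_0\le N_{00}.$$
The estimate $\hat\sigma^2$ uses at most $n_1$ further distances, so the total is at most $B$.

Step 2. (Rounding) By (2.2) and (2.4), $N_{11}/n_1\to\infty$ and $N_{01}/n_1\to\infty$. Hence $L_{11}\sim N_{11}$ and $L_{01}\sim N_{01}$.

If $N_{01}=n_0n_1$, then $m=n_0$ and $N_{00}\le\binom m2$. Otherwise $N_{00}=N_{01}/2<n_1(a+1)/2\le m(m+1)/2$. In both cases $\min\{N_{00},\binom m2\}\sim N_{00}$. Moreover,
$$\frac{N_{00}}m\ge\frac{N_{01}}{2m}\ge\frac12\min\Big(\frac{N_{01}}{n_1},\,n_1\Big)\to\infty .$$
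So $L_{00}\sim N_{00}$. Thus $v_L\sim v$, and Lemma 1 completes the proof. ∎

### *Appendix C.2. Proof of Theorem 2*

Take the two sequences of Appendix B. They are regular and have the required signal, so it remains to check the assumptions of Lemma 2.

Step 1. (Reducing the number of observations) A test with budget $B$ touches at most $2B$ controls. Whenever it names a control that it has not touched, give it the untouched control of smallest index instead. Under either hypothesis the untouched controls are i.i.d. and independent of everything used so far, so the law of the answers is unchanged. We may therefore assume that there are $N=Kn_1+\min(n_0,2B)$ observations. Since $N=O\{\min(n,B)\}$, we have $N/d\to0$.

By (C3), each answer is a function of $X_i^\top X_j$. Extend $\psi$ by zero outside $[-1,1]$, so that the test is defined on all real inputs and reads at most $B$ entries. Let $\nu_i=\mu_k$ when observation $i$ belongs to class $k$. The inner products then follow the two hypotheses of Lemma 2.

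Step 2. (Size of the perturbation) For large $n_1$ we have $Kn_1\le N_{11}$, and always $2B\le8N_{00}$. By (B.1),
$$d\sum_i\|\nu_i\|^4\le d\rho^2\Big(\frac{Kn_1}{N_{11}^2}+\frac{2B}{N_{00}^2}\Big)\le8d\rho^2v=8\tau^2 .$$

Step 3. (Information in any $B$ pairs) Put $w_{11}=1/N_{11}$, $w_{01}=2/N_{01}$ and $w_{00}=1/N_{00}$. By (B.1), $|\delta_{ij}|=\rho w_{kl}$ for a pair of type $kl$. Also $\sum N_{kl}w_{kl}^2=v$.

Suppose that the test reads $M_{kl}$ distinct pairs of type $kl$. By (2.4), $w_{kl}\ge w_{00}$. The inequality is strict only when $N_{kl}$ is the number of all pairs of that type, and then $M_{kl}\le N_{kl}$. Hence
$$\sum(M_{kl}-N_{kl})w_{kl}^2\le w_{00}^2\sum(M_{kl}-N_{kl})\le0.\tag{C.1}$$
It follows that $d\sum_M\delta_{ij}^2\le d\rho^2v=\tau^2$. Lemma 2 now gives the theorem. ∎

### *Appendix C.3. Proof of Proposition 1*

Keep $m=\min\{n_0,\lceil n_1(n_1/p)^{1/2}\rceil\}$ controls, so that $m/n_1\to r$. Process the $n_1+m$ observations in turn. Maintain a set of affinely independent landmarks whose affine hull contains all processed points, together with the coordinates of those points in an orthonormal frame of the hull.

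For each new point, read its distances to the landmarks. They determine its projection on the hull and its distance from the hull. If that distance is positive, the point becomes a landmark and defines a new axis.

There are never more than $p+1$ landmarks. Thus $(p+1)(n_1+m)=o(n_1^2)$ evaluations determine all distances among the retained observations. We can then compute $\hat\sigma$ and the statistic of the complete design. Both this design and the full-sample design satisfy $n_1^2v_L/2\to(1+1/r)^2$, so Lemma 1 gives the claim. ∎

### *Appendix C.4. Proof of Theorem 3*

Replace (2.4) by
$$N_{11}=\min\{N_{00},K\tbinom{n_1}2\},\qquad N_{01}=2N_{00},\qquad N_{11}+N_{01}+N_{00}=B.\tag{C.2}$$
The calculation after Corollary 1 gives $2/(Kn_1^2v)\to e(b,\infty)$. The condition on the signal therefore reads $\mathcal E/(\sigma v^{1/2})\to\tau$, with $\tau=\lambda e(b,\infty)^{1/2}$.

Step 1. (The test) Keep $m=qn_1$ controls, where $q$ is a fixed integer so large that $N_{01}\le Kmn_1$ and $N_{00}\le\binom m2$ for large $n_1$. This is possible because $B=O(n_1^2)$ and $n_0/n_1\to\infty$.

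Join control $j$ to members $j+1,\dots,j+a$ modulo $n_1$ of every rare class, where $a=\lfloor N_{01}/(Km)\rfloor$. Within the classes, use the cyclic graphs of Section 2.2 with $a_1=\lfloor N_{11}/(Kn_1)\rfloor-1$ and $a_0=\lfloor N_{00}/m\rfloor$. This design is equitable and leaves at least $n_1$ evaluations for $\hat\sigma^2$. All three degrees diverge, so $v_L\sim v$. Lemma 1 proves part (1).

Step 2. (The lower bound) Use Appendix B with the allocation (C.2). Steps 1 and 2 of Appendix C.2 apply as written. For two different rare classes,
$$\mu_k^\top\mu_l=4\rho N_{00}/N_{01}^2=\rho w_{00}.$$
Pairs between different rare classes may therefore be counted in $M_{00}$, and (C.1) remains valid. Lemma 2 proves part (2). ∎
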